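# The Power Needed to Blind an Uncoordinated Gaussian Sensor Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the network of Akyol, Rose and Başar, in which $M$ transmitters and $K$ adversaries observe one Gaussian source in noise and share a Gaussian multiple access channel under expected power constraints. For transmitters that cannot coordinate, we ask how much power the adversaries need to *blind* the receiver, that is, to force the trivial distortion for every code of every block length. We show that finite power suffices. For fixed $K$ and fixed noise levels it grows as $M^3$, although every linear code is blinded at power $O(M^2)$. The first setting has $K$ adversaries who share randomness and have the transmitters' noise level. We find the threshold exactly when $K=M$, and when $K\ge2$ divides $M$ and the observations are sufficiently noisy. The second setting has one adversary whose observation is worth $\kappa$ sensors. We find the threshold within absolute constants for $1\le\kappa\le M$. We also find its leading constant as $M\to\infty$ when the squared correlation between the adversary's observation and a transmitter's is at most $1/3$. It follows that uncoded transmission is not always the Stackelberg solution.

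**Keywords:** Sensor networks, jamming, Stackelberg games, symmetrization, uncoded communication

## I. Introduction

Uncoded transmission is optimal in the symmetric Gaussian sensor network [1]. Akyol, Rose and Başar [2] added adversarial sensors to this network and showed the importance of coordination, meaning secret randomness shared by the transmitters and the receiver. For uncoordinated transmitters, they proposed uncoded transmission as the Stackelberg solution. The extended version [3] treats equal powers and remarks that the problem becomes trivial once the adversaries are as numerous as the transmitters.

In this paper, we ask when the problem becomes trivial in general. A coordinated network is never blinded, because a secret sign decorrelates the jamming from the signal. A linear code is blinded by simple cancellation. For a general code it is not obvious that any finite power suffices, since the adversaries know neither the source nor the transmitted signal.

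We consider two settings. In the first, the adversaries simulate "phantom" networks whose sources form a regular simplex with the true source. Theorem 1 shows that this blinds every code, and that it does so at the least possible power in a range of parameters. In the second setting, Theorem 2 matches a refined attack with a code that is hard to blind. For example, with one adversary and all observations at 0 dB, the threshold is asymptotic to $\frac{27}{128}M^3$ times the power of a transmitter. For uncoded transmission it is $M^2$ times that power.

The term "blinding" comes from Byzantine inference [4], [5], where the resource is the fraction of captured sensors. Sending fake codewords is the classical symmetrization attack [6]. Its closest forms are the sums of fake codewords used against list decoders [7]–[9] and symmetrization by a jammer with a noisy view [10]. Those attacks make the message ambiguous. Ambiguity is not enough here, since the average of a list of candidates is normally a useful estimate. The candidates must also cancel, and this determines their number. Our lower bound uses a second sample from the posterior, a standard device in high-dimensional inference (see, e.g., [11]).

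## II. Problem Definition

Signals are vectors of length $N$. Gaussian vectors are centered with i.i.d. coordinates, and variances are per coordinate. The *energy* of a signal $X$ is $\mathbb E\|X\|^2$, and its *power* is the energy divided by $N$. Matrices carry the Frobenius norm.

The source $S$ is Gaussian with variance $r\in(0,1)$. Transmitter $m\in[1:M]$ observes $U_m=S+W_m$, where $W_m$ has variance $w=1-r$. It sends $g_m(U_m)$, where $g_m:\mathbb R^N\to\mathbb R^N$ is a Borel map with output power at most $1$. These normalizations lose no generality. We call $(g_m)$ a *code* and write $X=\sum_m g_m(U_m)$.

Adversary $k\in[1:K]$ observes $V_k=S+W_{A,k}$. It sends a signal $A_k$ of power at most $P_A$, which depends on $V_k$ and on independent randomness shared by the adversaries. With $A=\sum_kA_k$, the receiver observes
$$Y=R+Z,\qquad R=X+A.$$
All noises are Gaussian and independent of each other and of $S$.

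The transmitters and the receiver move first, so the Stackelberg cost is
$$J(P_A)=\inf_{N,(g_m),h}\ \sup_{\text{attacks}}\ \frac1N\mathbb E\|S-h(Y)\|^2\le r .$$
Repeating a code and its decoder does not raise the worst-case cost, because an attack on many blocks induces an attack on a uniformly chosen block. Hence the infimum is unchanged if only long blocks are allowed. The function $J$ is nondecreasing, and the *blinding threshold* is
$$P^*=\inf\{P_A: J(P_A)=r\}.$$

In **Setting A**, there are $K$ adversaries with noise variance $w$, and the threshold is $P^*_{\rm sep}(K)$. In **Setting B**, there is one adversary, whose observation $V$ has noise variance $w/\kappa$ for a real $\kappa>0$, and the threshold is $P^*_{\rm one}(\kappa)$. The mean of $V_1,\dots,V_K$ is a sufficient statistic for $S$. A single adversary with $\kappa=K$ can therefore simulate the separate ones with power at most $K^2P_A$, which gives
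$$K^2P^*_{\rm sep}(K)\ge P^*_{\rm one}(K).\tag{1}$$

Put $\nu=w/r$. An observation of $S$ with noise variance $w/x$ leaves the error $d(x)$ and explains the variance $u(x)$, where
$$d(x)=\frac{w}{x+\nu},\qquad u(x)=r-d(x)=\frac{rx}{x+\nu}.$$
In Setting B, $u(\kappa)$ is also the squared correlation between $U_m$ and $V$.

An attack *blinds* a code if $\mathbb E[S|Y]=0$. Every decoder then has cost at least $r$. The following lemma, proved in Appendix A, provides the converse.

**Lemma 1.** (a) An attack blinds a code if and only if $\mathbb E[S|R]=0$.

(b) In Setting B, if $J(P_A)=r$, then every code is blinded by some attack of power at most $P_A$.

Both of our attacks rest on one observation.

**Lemma 2.** Suppose that $S_0=S,S_1,\dots,S_L$ sum to zero and that the law of $(S_j,R)$ does not depend on $j$. Then the attack blinds the code.

*Proof.* The vectors $\mathbb E[S_j|R]$ are equal and sum to zero. ∎

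When constructing attacks we assume $\mathbb Eg_m(U_m)=0$. Centering a code only shifts $R$ by a constant and does not increase its power. We write $g_{m,t}$ for the degree-$t$ Hermite component of $g_m$, normed so that $\sum_{t\ge1}\|g_{m,t}\|^2\le1$ (Appendix B).

## III. Problem Setting A

In this setting, the attack $A_k=-\frac1K\sum_mg_m(V_k)$ blinds every linear code with power at most $(M/K)^2$. The following theorem treats all codes.

**Theorem 1.** Let $L=\lceil M/K\rceil$. Then
$$\Big(\frac MK\Big)^2\le P^*_{\rm sep}(K)\le L^2\Big(1+\big(L-\tfrac1L\big)r^2\Big).\tag{2}$$
The lower bound is attained if $K=M$. It is also attained if $K\ge2$ divides $M$ and $r^2M/K\le1/16$.

*Proof.* **Lower bound.** Let $g_m(U_m)=U_m$. Since $\mathbb E[S|V_k]=rV_k$, we have $\mathbb E\langle S,A_k\rangle\ge-Nr\sqrt{P_A}$, and so
$$\mathbb E\langle S,Y\rangle\ge Nr\big(M-K\sqrt{P_A}\big).$$
The power of $Y$ is bounded uniformly over attacks. If $P_A<(M/K)^2$, the decoder $h(Y)=\epsilon Y$ with small $\epsilon>0$ therefore has worst-case cost below $r$.

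**The attack.** Split the transmitters into groups $G_1,\dots,G_K$ of size at most $L$, and put $\lambda=1/L^2$. The shared randomness $\Theta$ consists of the following independent Gaussian families:

- $(\xi_j)_{j\in[1:L]}$, with covariance $r(1+\frac1L)(I-\frac1L\mathbf 1\mathbf 1^T)$;
- for each $k$, $(\omega_{jm})_{j\in[1:L],\,m\in G_k}$, with covariance $w(I-\lambda\mathbf 1\mathbf 1^T)$.

The last matrix is positive semidefinite because it has at most $L^2$ rows. Adversary $k$ forms
$$U_{jm}=-\frac{V_k}L+\xi_j+\omega_{jm}\quad(m\in G_k),\qquad B_k=\sum_{j=1}^L\sum_{m\in G_k}g_m(U_{jm}),$$
and sends $B_k$.

Write $U_{jm}=S_j+W_{jm}$, where $S_j=-S/L+\xi_j$ and $W_{jm}=-W_{A,k}/L+\omega_{jm}$. Give the true network the index $j=0$. Then $S_0,\dots,S_L$ have variance $r$, pairwise covariance $-r/L$, and sum zero. The $W_{jm}$, $j\ge0$, are i.i.d. with variance $w$ and independent of the $S_j$. The $L+1$ networks are thus exchangeable, and $R=\sum_{j\ge0}\sum_mg_m(U_{jm})$ is symmetric in them. By Lemma 2, the code is blinded.

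**Its power.** Two distinct readings $U_{jm}$ and $U_{il}$ have correlation $r$ if $i=j$, and $-r/L$ otherwise. By (9), the power of $B_k$ splits over Hermite degrees. Degree one contributes
$$r\Big\|\sum_{m\in G_k}g_{m,1}\Big\|^2+wL\sum_{m\in G_k}\|g_{m,1}\|^2\le L\sum_{m\in G_k}\|g_{m,1}\|^2 .$$
For $t\ge2$, the matrix of $t$-th powers of the correlations has absolute row sums at most
$$1+(L-1)r^t+L(L-1)(r/L)^t\le1+\big(L-\tfrac1L\big)r^t.\tag{3}$$
By (10), degree $t$ contributes at most this factor times $L\sum_{m\in G_k}\|g_{m,t}\|^2$. Summing over $t$ proves (2). The two sides of (2) agree when $K=M$.

**Sharing the load.** Now let $M=KL$ with $K,L\ge2$ and $Lr^2\le1/16$. Every adversary knows all the vectors $\bar B_k=\mathbb E[B_k|\Theta]$. Let adversary $k$ send
$$A_k=B_k-\bar B_k+\frac1K\sum_{k'}\bar B_{k'}.$$
The sum $A$ is unchanged, and
$$\sum_k\mathbb E\|A_k\|^2=\sum_k\mathbb E\|B_k\|^2-\Big(1-\frac1K\Big)\sum_k\mathbb E\|\bar B_k\|^2+\frac1K\sum_{k\ne k'}\mathbb E\langle\bar B_k,\bar B_{k'}\rangle.\tag{4}$$
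We claim that each degree $t$ contributes at most $NL\sum_m\|g_{m,t}\|^2$ to (4). For $t=1$ this holds because the last two terms have a nonpositive sum, by the Cauchy–Schwarz inequality.

Let $t\ge2$ and $\alpha=(1-\lambda)^t$. Since $r\le1-\lambda$ and $(1-\lambda)^2\ge9/16$, we have $Lr^t\le\alpha/9$. The terms involving $\bar B_k$ are computed from (9), using the covariances of the vectors $\xi_j+\omega_{jm}$.

Within a group, a row of this covariance matrix has the diagonal entry $1-\lambda$, then $L-1$ entries $r-\lambda$, and $L(L-1)$ entries $-r/L-\lambda$. The off-diagonal entries have modulus at most $1-\lambda$, and their squares sum to $(1-\lambda)(Lr^2+\lambda)$. Their absolute $t$-th powers therefore sum to at most
$$\alpha\,\frac{Lr^2+\lambda}{1-\lambda}\le\frac{5\alpha}{12}.$$

In each other group, the row has $L$ entries $r(1-\lambda)$ and $L(L-1)$ entries $-r(1-\lambda)/(L-1)$. Their absolute $t$-th powers sum to at most $2Lr^t\le2\alpha/9$.

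By (3) and (10), degree $t$ contributes at most $NL\sum_m\|g_{m,t}\|^2$ times
$$1+\frac\alpha9-\Big(1-\frac1K\Big)\Big(\frac7{12}-\frac29\Big)\alpha\le1 .$$
This proves the claim, so the total power is at most $LM=KL^2$. If the groups are assigned to the adversaries by a uniformly random permutation, each adversary has power at most $L^2$. ∎

**Remark 1.** When $K=M$, the attack is $A_k=g_k(-V_k)$ and needs no shared randomness. The sign is reversed before encoding. The attack in [2] reverses it after encoding, and the two agree for odd encoders.

## IV. Problem Setting B

The cubic term in (2) has a simple origin. The linear parts of the phantom signals largely cancel one another, but the quadratic parts add up. This section shows that a cubic cost cannot be avoided. Define
$$P_{\rm lin}=M^2\Big(r+\frac w\kappa\Big),\qquad P_{\rm cub}=\frac{M^3}{\kappa(\kappa+\nu)^2},$$
$$c^*=\min_{0\le x<\kappa}\frac{d(x)^2}{\kappa-x}=\begin{cases}\dfrac{27w^2}{4(\kappa+\nu)^3},&2\kappa\ge\nu,\\[2mm] r^2/\kappa,&2\kappa\le\nu.\end{cases}$$
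The minimum is attained at $x^*=\max\{0,(2\kappa-\nu)/3\}$. Every linear code is blinded with power at most $P_{\rm lin}$, by the attack $A=-\sum_mg_m(V)$.

**Theorem 2.** Write $P^*=P^*_{\rm one}(\kappa)$.

(a) For all $r\in(0,1)$ and $1\le\kappa\le M$,
$$\max\Big\{P_{\rm lin},\frac{P_{\rm cub}}{256}\Big\}\le P^*\le\Big(\sqrt{P_{\rm lin}}+\sqrt{8M^2/\kappa+48P_{\rm cub}}\Big)^2 .$$
In particular, $P^*$ is within absolute constant factors of $P_{\rm lin}+P_{\rm cub}$.

(b) For all $r\in(0,1)$, $\kappa>0$ and $M$,
$$\sqrt{P^*}\ge\sqrt{c^*M^3}-\sqrt{M+M(M-1)r^2}.\tag{5}$$
For fixed $r$ and $\kappa$, we have $\limsup_{M\to\infty}P^*/M^3\le c^*/w^2$. If also $u(\kappa)\le1/3$, then
$$\lim_{M\to\infty}P^*/M^3=c^*.$$

*Proof.* **Lower bounds.** Every attack satisfies $\mathbb E\langle S,A\rangle\ge-N\sqrt{u(\kappa)P_A}$. The uncoded argument of Theorem 1 then gives $P^*\ge M^2r^2/u(\kappa)=P_{\rm lin}$.

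Lemma 3 in Appendix C proves (5) and, for every integer $t\ge1$,
$$\sqrt{P^*}+\sqrt{M+M(M-1)r^{2t}}\ \ge\ \big(r^t-u(\kappa)^t\big)\sqrt{M^3/\kappa}.\tag{6}$$
Let $1\le\kappa\le M$ and $t=\lceil1/(4w)\rceil$. Since $u(\kappa)\ge r^2$, we have $u(\kappa)^{t-1}\ge1-2w(t-1)\ge\frac12$. Hence
$$r^t-u(\kappa)^t\ge t\,u(\kappa)^{t-1}d(\kappa)\ge\frac1{8(\kappa+\nu)}.$$
Also $M+M(M-1)r\le P_{\rm lin}\le P^*$, so the left side of (6) is at most $2\sqrt{P^*}$. This gives $P^*\ge P_{\rm cub}/256$.

**The attack.** The adversary spends a part $x$ of its information on an estimate $T$ of the source. It uses the rest to build phantom networks around $T$ and $-T$.

Fix $x\in[0,\kappa)$ and write $d=d(x)$, $u=u(x)$. Fix an integer $H\ge2$ and $z\in[0,d/H]$. For $j\in[0:2H-1]$, let $\varepsilon_j=1$ if $j<H$ and $\varepsilon_j=-1$ otherwise. Consider the Gaussian model
$$S_j=\varepsilon_j(T+\zeta)+s_j,\qquad U_{jm}=S_j+W_{jm}.$$
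Here $T$, $\zeta$ and $W_{jm}$ have variances $u$, $z$ and $w$. In each half, the $s_j$ have variance $d-z$ and pairwise covariance $-(d-z)/(H-1)$, so they sum to zero. These ingredients are otherwise independent. Network $0$ has the law of the true network, and we identify the two.

The adversary can generate $\Phi=(T,(U_{jm})_{j\ge1})$ with the correct joint law provided that
$$\operatorname{Var}(S|\Phi)\ge d(\kappa).\tag{7}$$
Indeed, it then obtains $\mathbb E[S|\Phi]$ by adding noise to $V$ and scaling. Given this statistic, $\Phi$ is independent of $S$ and can be sampled.

Put $X_j=\sum_mg_m(U_{jm})$ and $a(T)=\mathbb E[X_0|T]$, so that $\mathbb E[X_j|T]=a(\varepsilon_jT)$. The adversary sends
$$A=\sum_{j\ge1}X_j-\sum_{j\ge0}a(\varepsilon_jT),\qquad\text{which gives}\qquad R=\sum_{j\ge0}\big(X_j-a(\varepsilon_jT)\big).$$
The law of the model and the value of $R$ are preserved by permutations within each half. They are also preserved by swapping the halves while negating $T$ and $\zeta$. Since $\sum_jS_j=0$, Lemma 2 shows that the code is blinded.

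**Feasibility.** Put $\sigma=w/M$ and $Y_j=\frac1M\sum_mU_{jm}-\varepsilon_jT$. The vector $T$ and the differences $U_{jm}-U_{jl}$ are independent of $(S-T,(Y_j)_j)$. Therefore
$$\operatorname{Var}(S|\Phi)+\sigma=\operatorname{Var}(Y_0|Y_1,\dots,Y_{2H-1}).$$
The covariance matrix of $(Y_j)$ has the eigenvalues $\sigma$ and $2Hz+\sigma$, and the eigenvalue $\frac{(d-z)H}{H-1}+\sigma$ with multiplicity $2H-2$. By symmetry its inverse has constant diagonal, so
$$\frac1{\operatorname{Var}(S|\Phi)+\sigma}=\frac1{2H}\left[\frac1\sigma+\frac1{2Hz+\sigma}+\frac{2H-2}{\frac{(d-z)H}{H-1}+\sigma}\right].$$
We use two choices of the parameters.

1. If $z=0$, the formula gives $\operatorname{Var}(S|\Phi)=d\big(x+\frac M{H-1}\big)$. Thus (7) holds when $H-1\ge M/(\kappa-x)$.
2. Fix $0<y<\kappa-x$, and take $H=\lceil M/(2y)\rceil$ and $z=M^{-3/2}$. As $M\to\infty$, the right side tends to $y/w+1/d=1/d(x+y)$. Thus (7) holds for large $M$, and $Hz\to0$.

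**Its power.** Let $b_t=\|\sum_mg_{m,t}\|^2$ and $F(\rho)=\sum_tb_t\rho^t$, so that $\sum_tb_t\le M^2$. By (9),
$$\tfrac1N\mathbb E\|X_0\|^2\le F(r)+M,\qquad \tfrac1N\mathbb E\langle a(T),a(\pm T)\rangle=F(\pm u),$$
and $\frac1N\mathbb E\langle X_0,X_j\rangle=F(\operatorname{Cov}(S_0,S_j))$ for $j\ne0$. With $\delta=(Hz-d)/(H-1)$, we obtain
$$\frac{\mathbb E\|R\|^2}{2HN}\le M+\big[F(r)-F(u)\big]+(H-1)\big[F(u+\delta)-F(u)\big]+H\big[F(-u-z)-F(-u)\big].$$

Let $\Delta_t(v)=(u+v)^t-u^t-tu^{t-1}v$. The coefficient of $b_t$ on the right is
$$\Delta_t(d)+(H-1)\Delta_t(\delta)+Htu^{t-1}z+(-1)^tH\big[(u+z)^t-u^t\big].$$
The polynomial $\Delta_t$ has nonnegative coefficients and no terms of degree below two. As $|\delta|\le d/(H-1)$, it follows that $|\Delta_t(\delta)|\le\Delta_t(d)/(H-1)^2$. By convexity, $tu^{t-1}z\le(u+z)^t-u^t\le z/d$. With $\Delta=\sup_t\Delta_t(d)$, we conclude that
$$\frac1N\mathbb E\|R\|^2\le2H\Big[M+M^2\Big(\frac H{H-1}\Delta+\frac{2Hz}d\Big)\Big].\tag{8}$$

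We need two bounds on $\Delta$. Taylor's theorem gives $\Delta_t(d)\le\binom t2r^{t-2}d^2$, and $\binom t2r^{t-2}w^2\le1$. Hence $\Delta\le d^2/w^2$. Moreover, $\Delta_1=0$, and for $t\ge2$,
$$\Delta_t(d)=d^2\sum_{i=0}^{t-2}(i+1)u^ir^{t-2-i}\le d^2(r+2u)^{t-2}.$$
Hence $\Delta=d^2$ whenever $r+2u\le1$.

Finally, $A=R-X$, and by (9) the power of $X$ is at most $M+M(M-1)r$.

**Upper bound in (a).** Use the first choice with $x=\kappa/2$ and $H=1+\lceil2M/\kappa\rceil$. Then $3\le H\le4M/\kappa$ and $\Delta\le4/(\kappa+\nu)^2$. The right side of (8) is at most $8M^2/\kappa+48P_{\rm cub}$, and the triangle inequality gives the stated bound. The last assertion of (a) follows because $M^2/\kappa\le P_{\rm lin}$.

**Upper bounds in (b).** Use the second choice with $x=x^*$. By (8), $\limsup P^*/M^3\le\Delta/y$. Letting $y\uparrow\kappa-x^*$ gives
$$\limsup_{M\to\infty} P^*/M^3\le c^*\Delta/d^2\le c^*/w^2.$$
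If $x^*=0$, then $r+2u=r<1$. Otherwise $d=\frac32d(\kappa)$, so that $r+2u=3u(\kappa)$. In both cases $u(\kappa)\le1/3$ implies $\Delta=d^2$, and the upper bound matches (5). ∎

**Corollary 1.** Fix $r$, and let $M\to\infty$ with $1\le\kappa\le M$. Then $P^*_{\rm one}(\kappa)/P_{\rm lin}$ tends to $1$ if $\kappa/M^{1/3}\to\infty$, and to $\infty$ if $\kappa/M^{1/3}\to0$.

*Proof.* We have $rM^2\le P_{\rm lin}\le M^2$, and $P_{\rm cub}$ is of order $M^3/\kappa^3$. Apply Theorem 2(a). ∎

**Corollary 2.** In Setting A, if $K\le\min\{M,1/r\}$, then $P^*_{\rm sep}(K)$ is within absolute constant factors of
$$(M/K)^2+r^2(M/K)^3.$$
For any fixed $K$ and $r$, it is of order $M^3$ as $M\to\infty$. If moreover $2K\le\nu$, it is asymptotic to $r^2(M/K)^3$.

*Proof.* The upper bounds and the lower bound $(M/K)^2$ come from (2). If $K\le1/r$, then $K+\nu\le2/r$, so (1) and Theorem 2(a) give $P^*_{\rm sep}(K)\ge r^2(M/K)^3/1024$. For fixed $K$, (1) and (5) with $\kappa=K$ give $\liminf P^*_{\rm sep}(K)/M^3\ge c^*/K^2$. This equals $r^2/K^3$ when $2K\le\nu$. ∎

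**Corollary 3.** In Setting A, fix $K$ and $r$ and let $M$ be sufficiently large. Then uncoded transmission is strictly suboptimal for all $P_A$ in an open interval containing $(M/K)^2$. For $K=1$ and $r=1/2$, every $M\ge12$ suffices.

*Proof.* By Corollary 2, $P^*_{\rm sep}(K)>(M/K)^2$ for large $M$. For $K=1$ and $r=1/2$ we have $c^*=27/128$, and (5) gives this inequality for $M\ge12$.

Choose $P_1$ strictly between $(M/K)^2$ and $P^*_{\rm sep}(K)$. Then $J(P_A)\le J(P_1)<r$ for all $P_A\le P_1$. Uncoded transmission has cost $r$ for $P_A\ge(M/K)^2$. Under the attack $A_k=-\sqrt{P_A}\,V_k$, its minimum mean squared error also tends to $r$ as $P_A\uparrow(M/K)^2$. ∎

**Remark 2.** Theorem 2 of [2] asserts the optimality of uncoded transmission with no restriction on the powers. Corollary 3 shows that a restriction is needed. The argument in [2] assumes that the best attack on any code is a scaled negative copy of the encoder. Corollary 3 does not address the equal-power case $K<M$ of [3].

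## V. Discussion and Conclusion

An uncoordinated Gaussian sensor network can be made useless by adversaries of finite power, whatever code it uses. Against a fixed number of adversaries, nonlinear coding raises the required power from order $M^2$ to order $M^3$. The constant $c^*$ describes the same tradeoff in the attack and in the lower bound. Information $x$ spent on cancellation lowers the cost of each phantom network to about $M^2d(x)^2$. The remaining information $\kappa-x$ determines the number of phantoms, which is about $M/(\kappa-x)$.

Our results locate the power at which the distortion becomes trivial. They give no useful estimate of $r-J(P_A)$ below that power, and the codes of Appendix C have very long blocks. Two further questions remain open. One is the leading constant in Setting B when $u(\kappa)>1/3$. The other is the order of the threshold in Setting A when $K$ is much larger than $1/r$, outside the range where Theorem 1 is tight.

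## Appendix A: Proof of Lemma 1

(a) For every $\omega\in\mathbb R^N$,
$$\mathbb E\big[Se^{i\langle\omega,Y\rangle}\big]=\mathbb E\big[Se^{i\langle\omega,R\rangle}\big]\,\mathbb Ee^{i\langle\omega,Z\rangle},$$
and the last factor never vanishes. The claim follows from the uniqueness of Fourier transforms.

(b) Fix a code. An attack is a joint law of $(V,A)$ with the given marginal for $V$ and with $\mathbb E\|A\|^2\le NP_A$. These laws form a convex, weakly compact set.

Let $h$ be continuous with compact support. Then $\mathbb E\langle S,h(Y)\rangle$ is the integral, against this law, of
$$(v,a)\mapsto\mathbb E\big[\langle S,h(X+a+Z)\rangle\,\big|\,V=v\big].$$
This function is continuous and is $O(1+\|v\|)$. Hence $\mathbb E\langle S,h(Y)\rangle$ is affine and continuous in the attack.

Suppose that no attack blinds the code. Then each attack makes one of these functionals nonzero. By compactness, finitely many of them map the attacks onto a compact convex set that avoids the origin. By separation, one linear combination $h$ satisfies $\mathbb E\langle S,h(Y)\rangle\ge1$ for all attacks. Since $h$ is bounded, the decoder $\epsilon h$ has worst-case cost below $r$ for small $\epsilon>0$. Thus $J(P_A)<r$. ∎

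## Appendix B: Mehler's Formula

We recall a standard fact [12, Ch. 11]. Give the maps $\mathbb R^N\to\mathbb R^N$ the inner product $\langle g,g'\rangle=\frac1N\mathbb E\langle g(U),g'(U)\rangle$, where $U$ is standard Gaussian. Every square-integrable $g$ is the orthogonal sum of its Hermite components $g_t$. If $U$ and $U'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then
$$\frac1N\mathbb E\langle g(U),g'(U')\rangle=\sum_t\rho^t\langle g_t,g'_t\rangle.\tag{9}$$
The same formula holds for the conditional expectations of $g(U)$ and $g'(U')$ given a jointly Gaussian family $\Theta$. In that case $\rho$ is the covariance of $\mathbb E[U|\Theta]$ and $\mathbb E[U'|\Theta]$. To see this, resample $U'$ independently given $\Theta$.

We also use the following consequence of $2|\langle x,y\rangle|\le\|x\|^2+\|y\|^2$. If a symmetric matrix $(c_{ab})$ has absolute row sums at most $\beta$, then
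$$\Big|\sum_{a,b}c_{ab}\langle x_a,x_b\rangle\Big|\le\beta\sum_a\|x_a\|^2.\tag{10}$$

## Appendix C: A Code That Is Hard to Blind

**Lemma 3.** In Setting B, (5) and (6) hold for all $M$, $r$, $\kappa$ and $t$.

The code has two parts. A weak header gives the receiver a list of candidates for each observation, and blinding forces the posterior to spread over many of them. A quadratic part makes the adversary pay for each such candidate.

*Proof.* Fix $P_A>P^*$ and $\eta>0$. By Lemma 1, every code can be blinded with power $P_A$, and blinding is unaffected when $X$ and $A$ are scaled together. Thus a code with energy $\mathcal E$ per transmitter can be blinded with energy at most $P_A\mathcal E$.

**The code.** We encode only the first $n$ source symbols, and $S,U_m,W_m$ now denote these symbols. Let $C_m$ be $U_m$ rounded to the nearest point of the grid
$$\mathcal C=\{i/n: i\in\mathbb Z,\ |i|\le n^2\}^n.$$
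Let $\varphi$ be the orthonormal Hermite polynomial of degree $t$, applied coordinatewise, and put $f(c)=\varphi(c)/\sqrt n$.

The block consists of $M$ private slots indexed by $\mathcal C$, and a common slot viewed as an $n\times n$ matrix. Transmitter $m$ sends:

- a single pulse of height $\eta$ at position $C_m$ of its own slot;
- the matrix $f(C_m)f(C_m)^T$ in the common slot.

Superscripts $(m)$ and $(0)$ refer to the private and common slots.

Let $n\to\infty$. The rounding errors $\|C_m-U_m\|/\sqrt n$ and $\|f(C_m)-f(U_m)\|$ tend to zero in every $L^p$, $p<\infty$. By the law of large numbers, the energy per transmitter tends to $1+\eta^2$, and $\mathbb E\|X^{(0)}\|^2\to M+M(M-1)r^{2t}$. For each $n$, choose a blinding attack as above. Then $\mathbb E\|A\|^2=O(1)$ and
$$\limsup\big(\mathbb E\|R^{(0)}\|^2\big)^{1/2}\le\sqrt{P_A(1+\eta^2)}+\sqrt{M+M(M-1)r^{2t}}.\tag{11}$$

Let $(U'_m)_m$ be drawn from the conditional law of $(U_m)_m$ given $R$, independently of everything else given $R$. Let $C'_m$ be the rounding of $U'_m$. Passing to a subsequence, we assume that the finitely many bounded sequences used below converge, and we write
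$$[a,b]=\lim\tfrac1n\mathbb E\langle a,b\rangle,\qquad p_m=\lim\mathbb P(C'_m=C_m),\qquad p=\frac1M\sum_mp_m .$$
The variables $\langle a,b\rangle/n$ that occur in these brackets are bounded in $L^2$. Hence errors that vanish in probability do not affect the brackets.

**Step 1: What the receiver and the adversary both know.** Let $\mathcal G$ be the $\sigma$-field generated by $V$ and $A$. Define the lists
$$\mathcal L_m=\{c:R^{(m)}(c)\ge\eta/2\},\qquad\mathcal F_m=\{c:A^{(m)}(c)\ge\eta/2\}.$$
Their expected sizes are $O(1)$.

At most $4\|A\|^2/\eta^2$ points satisfy $|A^{(m)}(c)|\ge\eta/2$. Also $\max_c\mathbb P(C_m=c|\mathcal G)\to0$ in probability, as the first coordinate alone shows. So the event
$$\Omega=\big\{|A^{(m)}(C_m)|<\eta/2\text{ for all }m\big\}$$
has probability tending to one. On $\Omega$, the list $\mathcal L_m$ is the disjoint union of $\mathcal F_m$ and $\{C_m\}$.

Let $D$ be the symmetric part of
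$$R^{(0)}-\sum_m\sum_{c\in\mathcal L_m}f(c)f(c)^T .$$
Let $\Pi$ be the orthogonal projection onto the eigenspaces of $D$ with eigenvalues of modulus at most $n^{-1/8}$. Define $\hat\Pi$ in the same way from $A^{(0)}$ and the lists $\mathcal F_m$. Then $\Pi$ is a function of $R$, the projection $\hat\Pi$ is $\mathcal G$-measurable, and $\Pi=\hat\Pi$ on $\Omega$. A perturbation of rank $k$ adds at most $k$ singular values above any level, so
$$\operatorname{rank}(I-\hat\Pi)\le n^{1/4}\|A^{(0)}\|^2+\sum_m|\mathcal F_m|.$$

Put $\hat S=\mathbb E[S|V]$ and $\psi=\mathbb E[\varphi(U_m)|V]$, which does not depend on $m$. Let $\mathcal V$ be the span of $\hat S$, $\psi$, the lists $\mathcal F_m$ and the range of $I-\hat\Pi$. This subspace is $\mathcal G$-measurable and has dimension $O_P(n^{1/4})$. It contains $\hat\Pi\hat S$ and $\hat\Pi\psi$.

Let $\xi$ be any of the vectors
$$\bar W=\frac1M\sum_mW_m,\qquad\tilde S=S-\hat S,\qquad\xi_m=\varphi(U_m)-\psi .$$
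Given $\mathcal G$, its coordinates are independent and centered. Their conditional variances are identically distributed and square-integrable, so the largest is $O_P(n^{1/2})$. Hence $\mathbb E[\|\mathrm{Proj}_{\mathcal V}\xi\|^2|\mathcal G]=O_P(n^{3/4})$, and
$$\|\mathrm{Proj}_{\mathcal V}\,\xi\|/\sqrt n\to0\quad\text{in probability}.\tag{12}$$

**Step 2: A spread-out posterior costs energy.** Put $v_c=\Pi f(c)$ and $Q=\sum_m\sum_{c\in\mathcal L_m}v_cv_c^T$. Then
$$\langle R^{(0)},Q\rangle=\|Q\|^2+\langle\Pi D\Pi,Q\rangle\ge\|Q\|^2-n^{-1/8}\operatorname{tr}Q .$$
Since $\operatorname{tr}Q\le(\sum_m|\mathcal L_m|)^{1/2}\|Q\|$, it follows that
$$\big(\mathbb E\|Q\|^2\big)^{1/2}\le\big(\mathbb E\|R^{(0)}\|^2\big)^{1/2}+o(1).\tag{13}$$

By (9), $[\xi_m,\xi_l]$ equals $r^t-u(\kappa)^t$ if $m\ne l$, and $1-u(\kappa)^t$ if $m=l$. By (12), for all $m$ and $l$,
$$\lim\mathbb E\langle v_{C_m},v_{C_l}\rangle=[\Pi\psi,\Pi\psi]+[\xi_m,\xi_l]\ \ge\ \gamma:=[\Pi\psi,\Pi\psi]+r^t-u(\kappa)^t>0 .$$

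Let $\pi_{ml}(c,c')=\mathbb P(C_m=c,C_l=c'|R)$. The lists $\mathcal L_m$ and the vectors $v_c$ are functions of $R$, and $\mathbb P(C_m\in\mathcal L_m)\to1$. Therefore
$$\mathbb E\langle v_{C_m},v_{C_l}\rangle=\mathbb E\sum_{c\in\mathcal L_m,\,c'\in\mathcal L_l}\pi_{ml}(c,c')\langle v_c,v_{c'}\rangle+o(1).$$
Moreover, $\mathbb E\sum_{c,c'}\pi_{ml}(c,c')^2\le\mathbb P(C'_m=C_m)$. The Cauchy–Schwarz inequality gives
$$\gamma^2-o(1)\le\mathbb P(C'_m=C_m)\ \mathbb E\sum_{c\in\mathcal L_m,\,c'\in\mathcal L_l}\langle v_c,v_{c'}\rangle^2 .$$
Summed over $m$ and $l$, the last expectations equal $\mathbb E\|Q\|^2$, which is bounded. Hence every $p_m$ is positive, and
$$\liminf\mathbb E\|Q\|^2\ge M\gamma^2\sum_m\frac1{p_m}\ge\frac{M^2\gamma^2}p.\tag{14}$$

**Step 3: Blinding spreads the posterior.** The pairs $(C'_m,R)$ and $(C_m,R)$ have the same law. So with probability tending to one, either $C'_m=C_m$ or $C'_m\in\mathcal F_m\subset\mathcal V$. For $\xi=\bar W$ or $\xi=\tilde S$, (12) and the law of large numbers give
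$$\tfrac1n\langle\Pi U'_m,\xi\rangle=\mathbf 1\{C'_m=C_m\}\operatorname{Cov}(U_m,\xi)+o_P(1).$$
Put $\Lambda=\Pi\,\mathbb E\big[\frac1M\sum_mU_m\,\big|\,R\big]$ and $d_0=d(\kappa)$. Averaging over $m$ and taking expectations, we obtain
$$[\Lambda,\bar W]=\frac{pw}M,\qquad[\Lambda,\tilde S]=pd_0 .$$

We now use the blinding condition $\mathbb E[S|R]=0$. It gives $\Lambda=\Pi\,\mathbb E[\bar W|R]$ and $[\Lambda,S]=0$. Consequently
$$[\Lambda,\Lambda]=[\Lambda,\bar W]=\frac{pw}M,\qquad[\Lambda,\Pi\hat S]=[\Lambda,\hat S]=-pd_0 .$$
Let $\theta=[\Pi\hat S,\Pi\hat S]\le u(\kappa)$. The last identity shows that $\theta>0$.

The vectors $\bar W$ and $\tilde S$ are independent, and by (12) both are orthogonal to $\Pi\hat S$ in the limit. Bessel's inequality for $\Lambda$ therefore yields
$$\frac{pw}M\ge p^2\Big(\frac wM+d_0+\frac{d_0^2}\theta\Big).$$
Define $x\in[0,\kappa)$ by $d(x)=d_0+\theta$. Then
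$$d_0+\frac{d_0^2}\theta=\Big(\frac1{d_0}-\frac1{d(x)}\Big)^{-1}=\frac w{\kappa-x},$$
and so
$$\frac1p\ge1+\frac M{\kappa-x}.\tag{15}$$

**Conclusion.** Combining (11) and (13)–(15) gives
$$\sqrt{P_A(1+\eta^2)}+\sqrt{M+M(M-1)r^{2t}}\ \ge\ \gamma\sqrt{\frac{M^3}{\kappa-x}}.$$
For every $t$, the right side is at least $(r^t-u(\kappa)^t)\sqrt{M^3/\kappa}$. For $t=1$ we have $\psi=\hat S$, so $\gamma=\theta+d_0=d(x)$ and the right side is at least $\sqrt{c^*M^3}$. Letting $\eta\downarrow0$ and $P_A\downarrow P^*$ proves (6) and (5). ∎

## References

[1] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[2] E. Akyol, K. Rose, and T. Başar, "Gaussian sensor networks with adversarial nodes," *Proc. IEEE ISIT*, 2013; arXiv:1305.3931.

[3] E. Akyol, K. Rose, T. Başar, and C. Langbort, "Optimal communication strategies in networked cyber-physical systems with adversarial elements," arXiv:1701.08058, 2017.

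[4] S. Marano, V. Matta, and L. Tong, "Distributed detection in the presence of Byzantine attacks," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[5] V. S. S. Nadendla, Y. S. Han, and P. K. Varshney, "Distributed inference with M-ary quantized data in the presence of Byzantine attacks," arXiv:1306.4036, 2013.

[6] I. Csiszár and P. Narayan, "Capacity of the Gaussian arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[7] B. L. Hughes, "The smallest list for the arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[8] F. Hosseinigoki and O. Kosut, "List-decoding capacity of the Gaussian arbitrarily-varying channel," *Entropy*, vol. 21, 2019.

[9] Y. Zhang, "List decoding for oblivious arbitrarily varying MACs: Constrained and Gaussian," arXiv:2001.03049, 2020.

[10] A. J. Budkuley, B. K. Dey, S. Jaggi, M. Langberg, A. D. Sarwate, and C. Wang, "Symmetrizability for myopic AVCs," *Proc. IEEE ISIT*, 2020.

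[11] M. Lelarge and L. Miolane, "Fundamental limits of symmetric low-rank matrix estimation," *Probab. Theory Related Fields*, vol. 173, 2019.

[12] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
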